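# An Order-Sharp Size Threshold for the Homotopy Method in Fixed-Voltage Post-contingency Optimal Power Flow

Claude

*Autonomous unpublished manuscript*

After an outage, the post-contingency optimal power flow (OPF) problem minimizes the sum of squared nodal power violations. Park, Glista, Lavaei and Sojoudi showed that a homotopy method solves it globally if the global minimizer moves continuously and regularly during the outage. We determine, up to a constant factor, the network size at which a guarantee without this assumption is lost. We consider $n$-bus networks with fixed voltage magnitudes, non-binding reactive limits, equal penalty weights, angle limits at most $\alpha\le\pi/6$ and R/X ratios at most $r\le1$. Let $\eta=\alpha(\alpha+r)$. If $n\eta<1$, every stationary point is within a factor $(1-n^2\eta^2)^{-2}$ of optimal. Once $n\eta$ exceeds an absolute constant, there is a single-generator outage that can be corrected with zero violation, yet every finely discretized monotone homotopy with bounded-step descent strands more than two thirds of the replacement power. For a single line outage, such homotopies can lose a factor of order $n\eta$. Finally, for lossless networks, we prove that the absolute value is, up to scale, the only even convex penalty whose local minimizers always attain zero violation when it is attainable.

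*Key words:* Power systems, contingency analysis, homotopy methods, spurious local minima, lower bounds

## 1. Introduction

Contingency analysis asks whether a power network can continue to operate after losing a component and, if not, how small the resulting violations can be made. There are many outages to examine, so each nonconvex post-contingency problem is usually left to local search. Park, Glista, Lavaei and Sojoudi [1] proposed removing the component gradually and warm-starting each intermediate problem from the previous solution. They proved that this homotopy reaches a global minimizer under three assumptions. The first, (A1), requires a continuous curve of global minimizers. They supported it by proving generic uniqueness of the global minimizer. This does not exclude a jump along the path, and their theory says nothing about the output after a jump.

Some hypothesis is to be expected, since AC feasibility is NP-hard [2, 3], feasible injection sets can be nonconvex [4], and OPF instances with several local solutions are known [5, 6]. On the positive side, [7] gives conditions that exclude spurious local optima of OPF on radial networks. For the related least-squares problem of state estimation, [8] studies spurious minima and [9] certifies solutions obtained from a spectral initialization. The most favorable meshed case has fixed voltages, lossless lines and small angles. There the power flow solution is unique and minimizes a convex energy [10], so hardness does not prevent one from finding a point of zero violation. One might therefore hope to drop (A1) whenever the network is close to the DC model.

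In this paper, we show that no angle limit independent of the network size permits this. In the fixed-voltage model of Section 2, the worst case is governed by the product $n\eta$, where $\eta=\alpha(\alpha+r)$ measures the nonlinearity of one line. For small $n\eta$ and $n\ge10$, the worst ratio between the cost of a stationary point and the optimum is $1+\Theta(n^2\eta^2)$. For large $n\eta$, the homotopy runs defined in Section 3 can raise a *false alarm*: they report a positive violation for a contingency that can be fully corrected. The critical angle limit is thus of order $n^{-1/2}$ without losses and of order $1/n$ for fixed $r>0$. To our knowledge, neither side of this threshold was previously known.

The general constant in our lower bound is large, so we also give a lossless example with $30^\circ$ limits and 2299 buses. We then examine the penalty itself. The formulation in [1] is designed to spread violations over many buses. We show that every even convex penalty with such a preference admits false alarms at local minimizers. The $\ell_1$ penalty, used for feasibility restoration in [11], admits none on lossless networks.

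The construction borrows two ideas. Its cells are Wheatstone bridges, the classical obstruction to the monotone behavior of series-parallel networks [12]. Their arrangement imitates the stable interfaces of double-well energies on dumbbell-shaped domains [13, 14].

Sections 2 and 3 specify the problem and the algorithm. Section 4 builds the networks, and Section 5 states the results. All proofs are in the Appendix.

### 1.1. Notations

The symbols $\|\cdot\|$ and $\|\cdot\|_1$ denote the Euclidean and $\ell_1$ norms, and $\mathbf 1$ is the vector of ones. A network is a graph on $n$ buses, possibly with parallel lines, that is connected before and after the outage. Line $(i,j)$ has series admittance $g_{ij}-\mathbf jb_{ij}$ with $b_{ij}>0$. Phase angles are taken modulo a common shift, and $\theta_{ij}=\theta_i-\theta_j$. Throughout,
$$0<\alpha\le\pi/6,\qquad 0\le r\le1,\qquad \eta=\alpha(\alpha+r)<0.8 .$$

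## 2. Formulation of the Fixed-Voltage Contingency-OPF

We study problem (3) of [1] with equal penalty weights and with reactive limits so wide that they never bind. In that formulation, all voltage magnitudes then keep their base values and the reactive violations vanish. After the magnitudes and constant terms are absorbed into the data, the real injection at bus $i$ is
$$p_i(\theta)=\sum_{j}\big[b_{ij}\sin\theta_{ij}+g_{ij}(1-\cos\theta_{ij})\big],\tag{1}$$
where the sum runs over the lines at $i$. Let $P$ be the scheduled generation minus demand, and let $\sigma=P-p(\theta)$ be the violation. The problem becomes
$$[\text{contingency-OPF}]\qquad \min_{\theta\in\Psi}\ \phi(\theta)=\|\sigma\|^2,\qquad \Psi=\{\theta:\ |\theta_{ij}|\le\Theta_{ij}\text{ on every line}\}.\tag{2}$$
Its optimal value is denoted by $\phi^*$. A point $\theta\in\Psi$ is *stationary* if $\nabla\phi(\theta)^T(\theta'-\theta)\ge0$ for all $\theta'\in\Psi$. We write $\mathcal C(n,\alpha,r)$ for the class of $n$-bus networks with $0<\Theta_{ij}\le\alpha$ and $0\le g_{ij}\le rb_{ij}$. Our examples have unit voltages and no shunts.

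Each summand in (1) is strictly increasing on $[-\alpha,\alpha]$, so the classical maximum principle makes $p$ injective on $\Psi$. Indeed, if $d=\theta'-\theta$ is not constant, some bus maximizing $d$ has a neighbor with smaller $d$, and at that bus $p_i(\theta')>p_i(\theta)$.

A *base case* is a point of $\Psi$ with zero violation before the outage. Any such point is the unique solution of a classical OPF whose generation costs are strictly convex and minimized at its dispatch.

## 3. Homotopy with Local Search

We use the two homotopies of [1]. For a generator outage, $P_i=\lambda_iP_i^o+(1-\lambda_i)P_i^f$. The negative entries of $P^f-P^o$ are the lost outputs, the positive entries are the responses of the participating generators, and the entries sum to zero. For a line outage, the admittance of the line is multiplied by $\lambda$. Our outaged lines are lossless, so one parameter suffices. As in [1], the set $\Psi$ does not depend on the parameters.

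A schedule is *fine and monotone* if every parameter decreases from 1 to 0 by at most $1/n$ per step. Starting from the base case, each step calls a local search initialized at the previous output. We require two properties of that search:

**(S1)** Its output is stationary for the current problem.

**(S2)** Its output is joined to its initial point by a finite chain in $\Psi$. No point of the chain costs more than the initial point, and consecutive points differ by at most $\Theta_{ij}/4$ in each line angle.

A *descent run* is a fine monotone schedule with outputs satisfying (S1) and (S2).

REMARK 1. *Projected gradient descent with a small step satisfies both properties. The chain need not consist of the solver's iterates. Along a continuous branch of local minimizers satisfying the regularity conditions of [1], consecutive minimizers form a valid two-point chain once the schedule is fine enough. Exact tracking of such a branch, by Wilson's method or any other, is therefore covered.*

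## 4. Construction

Our networks combine a corridor, which resists a reversal of its flow, with feeders, which absorb violations cheaply.

### 4.1. The Corridor

Put $S=\sin\alpha$, $\ell=r(1-\cos\alpha)$ and $\Delta=2S+\ell$. A *cell* has two terminals $a,a'$ and four inner buses $u,x,y,v$:

```
        u
      / | \
     /  x  \
    a   |   a'
     \  y  /
      \ | /
        v
```

The four arms $au,av,a'u,a'v$ have susceptance 1, and the lines $ux,xy,yv$ have susceptance 10. The arms $av,a'v$ have conductance $r$, and the other lines are lossless. All limits equal $\alpha$.

Set $\theta_u=\theta_y=\alpha$ and $\theta_x=\theta_v=0$. The cell is *backward* if $(\theta_a,\theta_{a'})=(0,\alpha)$ and *forward* if $(\theta_a,\theta_{a'})=(\alpha,0)$. Both states produce the same inner injections, which we schedule:
$$P_u=11S,\qquad P_x=-20S,\qquad P_y=20S,\qquad P_v=-11S+\ell .$$

With a terminal $a$ we associate the pair $z=(\xi,\zeta)=(\theta_{av},\theta_{ua})$. The power that this terminal sends into the cell is
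$$F(z)=\sin\xi+r(1-\cos\xi)-\sin\zeta .$$
In the two states, each pair equals $z^-=(0,\alpha)$ or $z^+=(\alpha,0)$, with $F(z^-)=-S$ and $F(z^+)=S+\ell$. Let $\delta(z)=\min_\pm\|z-z^\pm\|_1$.

A *corridor* is a chain of $K$ cells in which cell $k$ has terminals $a_{k-1},a_k$, with pairs $z_k,z_k'$. Each of $a_1,\dots,a_{K-1}$ has scheduled injection $\ell$. Only $a_0$ and $a_K$ are connected to the rest of the network. Turning every cell from backward to forward raises the injection at $a_0$ by $\Delta$, lowers it at $a_K$ by $\Delta$, and changes no other injection. We measure the progress of this reversal by
$$f_k=\big(F(z_k)+S\big)/\Delta ,$$
which is 0 for a backward cell and 1 for a forward cell. The first lemma shows that intermediate states force a violation.

LEMMA 1. *Let $q=S/(S-\ell)$. Let $w_k$ have entries $(-1,-\tfrac32,q+\tfrac12,q)$ on the buses $(u,x,y,v)$ of cell $k$ and zeros elsewhere. Then $\|w_k\|<3$, and every $\theta\in\Psi$ satisfies*
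$$w_k^T\sigma\ \ge\ \frac{\eta}{10}\big(\delta(z_k)+\delta(z_k')\big).\tag{3}$$

One cell is a weak obstacle. However, conservation of power makes it expensive to reverse neighboring cells separately, so their effects add up.

LEMMA 2. *If $K\le\lceil1/(5\eta)\rceil$, then every $\theta\in\Psi$ with $f_1\in[\frac13,\frac23]$ satisfies $\|\sigma\|\ge\eta\sqrt K\,\Delta/200$.*

### 4.2. The Feeders

A *feeder* is a pendant path of lossless lines with susceptance 10 and limit $\alpha$. Its root counts as one of its buses, and its other buses have zero scheduled injection. We use the following condition:

**(F)** There are two disjoint feeders, each with at least $m$ buses. For all parameters and all $\theta\in\Psi$, the sum of $\sigma$ over each feeder is at most $10S$ in absolute value. At fixed $\theta$, a homotopy step changes $\sigma$ only at the two roots, and at each root by at most $D$ times the change in the corresponding parameter.

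LEMMA 3. *Assume (F), and let $s^i$ be the change in $\sigma$ caused by step $i$ of a descent run at its initial point. Every point of every chain in the run satisfies*
$$\|\sigma\|\ \le\ \frac1{\sqrt m}\sum_i\|s^i\|+\Big(\sum_i\|s^i\|^2\Big)^{1/2}\ \le\ \frac{3D}{\sqrt m}.\tag{4}$$
*Suppose also that the network contains a corridor that is backward in the base case, that $K\le\lceil1/(5\eta)\rceil$, and that*
$$m>\frac{(600D/\Delta)^2}{K\eta^2}.\tag{5}$$
*Then $f_1<1/3$ throughout the run.*

In words, a gradual outage never builds up enough cost to push the corridor over its barrier.

## 5. Analysis of the Worst Case

### 5.1. Below the Threshold

We begin with a guarantee that places no condition on the topology, the spread of the susceptances, the severity of the outage or the homotopy path.

THEOREM 1. *If $n\eta<1$, then for every network in $\mathcal C(n,\alpha,r)$ and every $P$, each stationary point $\theta$ of (2) satisfies*
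$$\phi(\theta)\le\frac{\phi^*}{(1-n^2\eta^2)^{2}}.$$
*In particular, no homotopy satisfying (S1) raises a false alarm.*

For small $n\eta$, the excess over the optimum has the right order.

THEOREM 2. *Let $n\ge10$ and $n\eta<1$. There are a network in $\mathcal C(n,\alpha,r)$ and an outage of several generators for which the base case is a strict local minimizer of every problem on the straight homotopy path. Its final cost is positive and at least $\big(1+(n\eta/2300)^2\big)\phi^*$.*

### 5.2. Above the Threshold: A Generator Outage

The main result shows that the range of Theorem 1 cannot be enlarged by more than a constant factor, whatever finite ratio one is willing to accept.

THEOREM 3. *Let $n\ge10^7/\eta$. There is a planar network in $\mathcal C(n,\alpha,r)$ with maximum degree four, susceptances in $\{1,10\}$ and all limits equal to $\alpha$, together with a single-generator outage covered by one participating generator, such that:*

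1. *the contingency-OPF has $\phi^*=0$;*
2. *every descent run ends at a point whose positive violations sum to more than two thirds of the lost generation.*

*Moreover, (A1) fails on every path in the parameter cube, monotone or not. These conclusions persist if all limits are increased slightly, which places both zero-violation solutions strictly inside the limits.*

### 5.3. Above the Threshold: A Line Outage

For a line outage, bounded ratios are lost at the same scale. We obtain false alarms only at a larger scale.

THEOREM 4. *There is an absolute constant $C$ with the following properties.*

1. *If $n\ge C/\eta$, some planar network in $\mathcal C(n,\alpha,r)$ has a single-line outage for which every descent run ends with a positive cost of at least $(n\eta/C)\,\phi^*$.*
2. *If $n\ge C/\eta^2$, some planar network in $\mathcal C(n,\alpha,r)$ has a single-line outage for which $\phi^*=0$ and every descent run ends with a positive cost.*

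### 5.4. A 2299-Bus Example

Much of the constant in Theorem 3 comes from treating all $r$ and all descent runs at once. The following instance is smaller than the Polish networks simulated in [1].

PROPOSITION 1. *There is a lossless network with 2299 buses and $30^\circ$ limits, together with a single-generator outage having $\phi^*=0$, for which the following holds. Every sufficiently fine descent run on the straight path raises a false alarm, provided that the chains in (S2) can be replaced by continuous curves.*

### 5.5. The Choice of Penalty

Replace $\|\sigma\|^2$ in (2) by $\sum_i\rho(\sigma_i)$, where $\rho:\mathbb R\to[0,\infty)$ is even, convex and zero only at the origin. Unless $\rho$ is a multiple of the absolute value, splitting some violation between two buses strictly lowers its cost. This preference alone is enough to create false alarms.

THEOREM 5. *Fix $\alpha$, and consider lossless networks of all sizes with limits at most $\alpha$. The following are equivalent:*

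1. *Whenever zero violation is attainable, every local minimizer attains it.*
2. *$\rho(s)=c|s|$ for some $c>0$.*

*The second statement implies the first for all angle limits below $\pi/2$.*

Thus the first property fails for $|s|^\gamma$ with any $\gamma>1$, for the Huber penalty, and for piecewise-linear penalties with more than one positive slope.

## 6. Conclusions

In the fixed-voltage, equal-weight model, the continuity assumption of [1] can be exchanged for an approximation guarantee when $n\alpha(\alpha+r)$ is small. For descent runs, no finite ratio holds once this product exceeds an absolute constant. The obstruction is present even when a convex program finds the exact correction, and on lossless networks the $\ell_1$ penalty eliminates the false alarms.

Our examples are worst cases and do not measure how often actual grids behave this way. The best constant in the threshold remains open. So does the existence of false alarms for a single line outage at sizes between the orders $1/\eta$ and $1/\eta^2$.

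## References

[1] S. Park, E. Glista, J. Lavaei, and S. Sojoudi, "An efficient homotopy method for solving the post-contingency optimal power flow to global optimality," *IEEE Access*, vol. 10, 2022.

[2] K. Lehmann, A. Grastien, and P. Van Hentenryck, "AC-feasibility on tree networks is NP-hard," *IEEE Transactions on Power Systems*, vol. 31, no. 1, 2016.

[3] D. Bienstock and A. Verma, "Strong NP-hardness of AC power flows feasibility," *Operations Research Letters*, vol. 47, no. 6, 2019.

[4] B. C. Lesieutre and I. A. Hiskens, "Convexity of the set of feasible injections and revenue adequacy in FTR markets," *IEEE Transactions on Power Systems*, vol. 20, no. 4, 2005.

[5] W. A. Bukhsh, A. Grothey, K. I. M. McKinnon, and P. A. Trodden, "Local solutions of the optimal power flow problem," *IEEE Transactions on Power Systems*, vol. 28, no. 4, 2013.

[6] M. R. Narimani, D. K. Molzahn, D. Wu, and M. L. Crow, "Empirical investigation of non-convexities in optimal power flow problems," arXiv:1804.04248, 2018.

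[7] F. Zhou and S. H. Low, "Conditions for exact convex relaxation and no spurious local optima," arXiv:2102.11946, 2021.

[8] R. Y. Zhang, J. Lavaei, and R. Baldick, "Spurious local minima in power system state estimation," *IEEE Transactions on Control of Network Systems*, vol. 6, no. 3, 2019.

[9] I. Guzel, A. D. McRae, and R. Y. Zhang, "Spectral initialization and certification for power system angle estimation," arXiv:2607.06762, 2026.

[10] K. Dvijotham, S. Low, and M. Chertkov, "Convexity of energy-like functions: Theoretical results and applications to power system operations," arXiv:1501.04052, 2015.

[11] T. Kim and S. J. Wright, "An S$\ell_1$LP-active set approach for feasibility restoration in power systems," arXiv:1405.0322, 2014.

[12] R. J. Duffin, "Topology of series-parallel networks," *Journal of Mathematical Analysis and Applications*, vol. 10, 1965.

[13] H. Matano, "Asymptotic behavior and stability of solutions of semilinear diffusion equations," *Publications of the Research Institute for Mathematical Sciences*, vol. 15, 1979.

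[14] R. V. Kohn and P. Sternberg, "Local minimisers and singular perturbations," *Proceedings of the Royal Society of Edinburgh A*, vol. 111, 1989.

[15] K. Fan, O. Taussky, and J. Todd, "Discrete analogs of inequalities of Wirtinger," *Monatshefte für Mathematik*, vol. 59, 1955.

## 7. Appendix

We repeatedly use the following consequences of $\alpha\le\pi/6$ and $r\le1$:
$$S\ge0.95\alpha,\quad \cos\alpha\ge0.86,\quad \tan\tfrac\alpha2\le0.52\alpha,\quad \ell\le0.27S,\quad 2\ell\le\alpha\eta,\quad 1\le q\le1.37 .$$
In particular, $\Delta\ge1.9\alpha$. Also $\cos\xi+|\sin\xi|<1.37$ for $|\xi|\le\alpha$, so $|\partial_\xi F|<1.37$ and $|\partial_\zeta F|\le1$.

The loss in a cell is $2r(1-\cos\xi)+2r(1-\cos\xi')$. It lies in $[0,4\ell]$ and equals $2\ell$ in both reference states.

### 7.1. Proof of Lemma 1

The norm bound follows from $q\le1.37$. Define the nonnegative quantities
$$A_1=10(S-\sin\theta_{ux}),\qquad A_2=10(S-\sin\theta_{yx}),\qquad A_3=10(S-\sin\theta_{yv}),$$
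and let $R(\xi)=\sin\xi-r(1-\cos\xi)$. By (1),
$$\sigma_u=A_1+S-\sin\zeta-\sin\zeta',\qquad \sigma_x=-A_1-A_2,$$
$$\sigma_y=A_2+A_3,\qquad \sigma_v=-A_3-(S-\ell)+R(\xi)+R(\xi').$$
With $G(z)=qR(\xi)+\sin\zeta-S$, we obtain
$$w_k^T\sigma=G(z)+G(z')+\tfrac12A_1+(2+q)A_2+\tfrac12A_3.\tag{6}$$

First consider the segment $I$ joining $z^-$ and $z^+$. The function $G(\xi,\alpha-\xi)$ vanishes at both ends. Its second derivative is
$$-q(\sin\xi+r\cos\xi)-\sin(\alpha-\xi)\le-(\sin\alpha+r\cos\alpha)\le-0.86(\alpha+r).$$
Hence $G\ge0.43(\alpha+r)\xi\zeta$ on $I$. There $\delta=2\min(\xi,\zeta)$, so $\xi\zeta\ge\alpha\delta/4$ and $G\ge\eta\delta/10$.

A general feasible pair satisfies $\xi+\zeta=\theta_{uv}$ and $\xi,\zeta\le\alpha$. Put $\bar\xi=\max(\xi,0)$. The point $(\bar\xi,\alpha-\bar\xi)\in I$ is at $\ell_1$ distance $e=|\theta_{uv}-\alpha|$ from $z$. The function $G-\eta\delta/10$ has $\ell_1$ Lipschitz constant at most $1.37^2+0.08<2$. Therefore $G(z)\ge\eta\delta(z)/10-2e$, and the same holds for $z'$.

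Finally, $\theta_{uv}=\theta_{ux}-\theta_{yx}+\theta_{yv}$ gives
$$4e\le\frac{4(A_1+A_2+A_3)}{10\cos\alpha}\le\tfrac12(A_1+A_2+A_3).$$
Substitution in (6) proves (3). ∎

### 7.2. Proof of Lemma 2

Let $N=\|\sigma\|$. Consider the inner buses of cells $1,\dots,k-1$ together with $a_1,\dots,a_{k-1}$. The actual injections of these $5(k-1)$ buses sum to $F(z_k)-F(z_1)$ plus the losses in those cells. Their scheduled injections sum to $2\ell(k-1)$. By the Cauchy–Schwarz inequality,
$$\Delta|f_k-f_1|\le\sqrt{5K}\,N+2\ell(K-1)\le\sqrt{5K}\,N+\Delta/9,$$
where we used $2\ell(K-1)\le\alpha/5$. Since $f_1\in[\frac13,\frac23]$,
$$1.37\,\delta(z_k)\ \ge\ \Delta\operatorname{dist}(f_k,\{0,1\})\ \ge\ \tfrac29\Delta-\sqrt{5K}\,N .$$
The vectors $w_k$ have disjoint supports, so summing (3) yields
$$3\sqrt K\,N\ \ge\ \frac{K\eta}{13.7}\Big(\tfrac29\Delta-\sqrt{5K}\,N\Big).$$
Equivalently, $(41.1+\sqrt5K\eta)N\ge\frac29\eta\sqrt K\Delta$. The claim follows because $K\eta\le\frac15+\eta<1$. ∎

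### 7.3. Proof of Lemma 3

At a stationary point, vary only the line angles of one feeder. Its line flows are smooth coordinates for these angles and range independently over $[-10S,10S]$. The cost is convex in these flows, so stationarity implies that it is minimal with respect to them.

The total violation on the feeder does not depend on the flows. By (F), it can be split equally among the feeder's buses without exceeding any limit. Hence $\sigma$ is constant on each feeder, and the roots $a,b$ satisfy $\sigma_a^2+\sigma_b^2\le\|\sigma\|^2/m$.

The next homotopy step therefore starts with cost
$$\|\sigma+s^i\|^2\le\big(\|\sigma\|+\|s^i\|/\sqrt m\big)^2+\|s^i\|^2 ,$$
and by (S2) its chain never exceeds this cost. For $X,Y,Z\ge0$ we have $(X+Y)^2+Z^2\le\big(X+\sqrt{Y^2+Z^2}\big)^2$. Induction from the base case, where $\sigma=0$, gives the first inequality in (4). Monotonicity gives $\sum_i\|s^i\|\le2D$, and fineness gives $\sum_i\|s^i\|^2\le2D^2/n\le D^2/m$. This proves the second inequality.

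Under (5), the bound (4) is smaller than the barrier in Lemma 2. Thus no point of a chain has $f_1\in[\frac13,\frac23]$. One move in a chain changes $f_1$ by at most $2.37\alpha/(4\Delta)<1/3$. Since $f_1$ starts at zero, it remains below $1/3$. ∎

### 7.4. Proof of Theorem 1

Let $\theta^*$ be a global minimizer and $d=\theta^*-\theta$. Number the buses so that $d_1\ge\dots\ge d_n$. Put
$$c_{ij}=\tfrac12(1+\cos\alpha)\,b_{ij},\qquad \epsilon=\tan^2\tfrac\alpha2+2r\tan\tfrac\alpha2\le1.04\,\eta .$$
On $\Psi$, the derivative of the $(i,j)$ summand of (1) lies in
$$b_{ij}\,[\cos\alpha-r\sin\alpha,\ 1+r\sin\alpha]=c_{ij}\,[1-\epsilon,\ 1+\epsilon].$$
Define
$$\mu_i=\sum_jc_{ij}(d_i-d_j),\qquad M_k=\sum_{i\le k}\mu_i=\sum_{i\le k<j}c_{ij}(d_i-d_j).$$
All terms in the last sum are nonnegative, and $M_0=M_n=0$. Every line at bus $i$ appears in $M_{i-1}$ or $M_i$. Consequently, the Jacobian $J$ of $p$ at any point of $\Psi$ satisfies
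$$|(Jd-\mu)_i|\le\epsilon\sum_jc_{ij}|d_i-d_j|\le\epsilon(M_{i-1}+M_i).$$

The discrete Wirtinger inequality [15] states that $M_0=M_n=0$ implies
$$\sum_{i=1}^n(M_i-M_{i-1})^2\ge4\sin^2\frac{\pi}{2n}\sum_{i=1}^{n-1}M_i^2 .$$
It follows that
$$\sum_i(M_{i-1}+M_i)^2=4\sum_iM_i^2-\|\mu\|^2\le\cot^2\frac\pi{2n}\,\|\mu\|^2 .$$
Thus $\|Jd-\mu\|\le\omega\|\mu\|$, where $\omega=\epsilon\cot\frac\pi{2n}\le2n\epsilon/\pi$. In particular, $2\omega^2\le n^2\eta^2<1$. Integration along the segment from $\theta$ to $\theta^*$ shows that $\tau=p(\theta^*)-p(\theta)$ also satisfies $\|\tau-\mu\|\le\omega\|\mu\|$.

If $\mu=0$ or $\sigma=0$, the claim is immediate. Otherwise, $J(\theta)d$ and $\tau$ are nonzero, and each makes an angle of at most $\arcsin\omega<\pi/4$ with $\mu$. Stationarity gives $\sigma^TJ(\theta)d\le0$. The angle between $\sigma$ and $\tau$ is therefore at least $\pi/2-2\arcsin\omega$, and
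$$\sqrt{\phi^*}=\|\sigma-\tau\|\ge\cos(2\arcsin\omega)\,\|\sigma\|=(1-2\omega^2)\|\sigma\|\ge(1-n^2\eta^2)\|\sigma\|.\qquad∎$$

### 7.5. Proof of Theorem 2

Take a corridor with $K=\lfloor n/10\rfloor\ge n/20$ cells. Use the remaining buses for feeders at $a_0$ and $a_K$, each with at least $n/4$ buses. In the base case $\theta^o$, the corridor is backward and the feeders carry no flow. Set $P^o=p(\theta^o)$ and
$$\tau(\theta)=p(\theta)-P^o,\qquad E=\sum_k\big(\delta(z_k)+\delta(z_k')\big).$$

Lemma 1 gives $\sum_kw_k^T\tau\le-\eta E/10$. Near $\theta^o$, each $\delta$ is the distance of a pair from its base value. The total loss of any set of cells then changes by at most $2r\alpha E\le2\eta E$. In particular, $|\mathbf 1^T\tau|\le2\eta E$.

Let $\chi_k$ be the indicator of the first feeder together with cells $1,\dots,k-1$, and let $\chi=\sum_k\chi_k$. The quantity $\chi_k^Tp$ equals $F(z_k)$ plus the losses in those cells. Hence, near $\theta^o$,
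$$\chi^T\tau\le(1.37+2K\eta)E\le1.6E .$$

Define $\nu_0=\sum_kw_k+\eta\chi/40$, let $\bar\nu$ be its mean entry, and put $\nu=\nu_0-\bar\nu\mathbf 1$. Since $q-1=qr\tan\frac\alpha2\le0.72\eta$ and $\eta<1/10$,
$$0\le\bar\nu\le\frac{2(q-1)K}{n}+\frac{K\eta}{40}\le0.02,\qquad \|\nu\|\le3\sqrt K+\frac{K\eta}{40}\sqrt n\le\sqrt n .$$
Therefore $\nu^T\tau\le(-0.1+0.04+0.04)\eta E\le0$ near $\theta^o$.

For $c>0$, the target $P^f=P^o+c\nu$ describes a generator outage, because the entries of $\nu$ sum to zero. At fraction $t$ of the straight path, the cost near $\theta^o$ is
$$\|tc\nu-\tau\|^2\ge\|tc\nu\|^2+\|\tau\|^2 .$$
As $p$ is injective, $\theta^o$ is a strict local minimizer for every $t$.

Now turn the corridor forward and distribute the changes $\pm\Delta$ equally over the two feeders. The resulting change $\hat\tau$ in the injections satisfies
$$\|\hat\tau\|^2\le8\Delta^2/n,\qquad \nu^T\hat\tau=K\eta\Delta/40\ge n\eta\Delta/800 .$$
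The angle $\psi$ between $\nu$ and $\hat\tau$ thus has $\cos\psi\ge n\eta/2300$. Choosing $c=\|\hat\tau\|^2/\nu^T\hat\tau$ gives
$$\phi^*\le\|c\nu-\hat\tau\|^2=(1-\cos^2\psi)\,\phi(\theta^o),$$
which proves the theorem. ∎

### 7.6. Proof of Theorem 3

Take
$$K=\lceil1/(5\eta)\rceil,\qquad m=\lceil2\cdot10^6/\eta\rceil .\tag{7}$$
Attach feeders of $m$ buses at $a_0$ and $a_K$, and lengthen one of them until there are $n$ buses. In the base case, the corridor is backward and the feeders carry no flow. A generator of output $\Delta$ at $a_K$ fails, and a generator at $a_0$ replaces it. The forward state has zero violation after the outage, so $\phi^*=0$.

The scheduled injection at each root stays in $[-S,S+\ell]$, while $F$ lies in $[-2S,2S+\ell]$. Hence (F) holds with $D=\Delta$, and (7) implies (5). By Lemma 3, every descent run ends with $f_1<1/3$. The violations on the feeder at $a_0$ then sum to $\Delta(1-f_1)>2\Delta/3$.

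For any parameter in the cube, keeping the corridor backward and spreading the violations gives $\|\sigma\|\le\Delta\sqrt{2/m}$. This is below the barrier, so no global minimizer has $f_1\in[\frac13,\frac23]$. The unique global minimizers at the two endpoints have $f_1=0$ and $f_1=1$. No continuous curve of global minimizers can join them.

Finally, suppose the limits are increased by an amount tending to zero. By compactness, the minimum of the violation norm over $f_1\in[\frac13,\frac23]$ and the parameter cube converges to its original value. Its comparison with (4), the feeder capacity bound and the bound on one move are all strict. The argument therefore remains valid for a sufficiently small increase. ∎

### 7.7. Proof of Theorem 4

*Part 1.* With $K,m$ as in (7), take two corridors. The first is backward in the base case and the second is forward. Call their initial terminals $a$ and $b$, and attach a feeder of $m$ buses to each. Use all remaining buses for feeders at the two far terminals. If $C$ is large enough, each of these has at least $n/4$ buses.

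Join $a$ to $b$ by two parallel lossless lines with limit $\alpha$ and susceptances $1$ and $\Delta/S$. In the base case, $\theta_{ab}=\alpha$ and no feeder carries flow. Schedule the resulting injections, and let the second parallel line fail.

The total violation on the feeder at $a$ or $b$ is at most $2\Delta+3S+\ell<10S$ in absolute value. Thus (F) holds for these two feeders with $D=\Delta$. By Lemma 3, the first corridor ends with $f_1<1/3$. The violations on the feeder at $a$ then sum to
$$\Delta(1-f_1)+S-\sin\theta_{ab}>2\Delta/3,$$
so the final cost exceeds $4\Delta^2/(9m)$.

On the other hand, we can keep $\theta_{ab}=\alpha$, reverse both corridors, and spread the remaining violations $\pm\Delta$ over the far feeders. This gives $\phi^*\le8\Delta^2/n$. The final cost is therefore at least $n\phi^*/(18m)$, which proves the claim for large enough $C$.

*Part 2.* Build one cell with $\alpha'=\alpha/4$ in place of $\alpha$. Denote its constants by $\Delta'$ and $\eta'\ge\eta/16$. Add a bus $b$ and lossless lines $a_0b$ and $a_1b$ with limit $\alpha$ and respective susceptances
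$$\frac{\Delta'}{\sin\alpha'},\qquad \frac{\Delta'}{\sin3\alpha'-\sin2\alpha'} .$$
Both are below $2.3$. Attach feeders, still with limit $\alpha$, at $a_0$ and $b$.

In the base case, the cell is backward, $(\theta_{a_0},\theta_{a_1},\theta_b)=(0,\alpha',-\alpha')$, and the feeders carry no flow. The line $a_0b$ carries $\Delta'$, and it is the line that fails. Turning the cell forward with $(\theta_{a_0},\theta_{a_1},\theta_b)=(0,-\alpha',-4\alpha')$ reroutes exactly this power within all limits. Hence $\phi^*=0$.

The total violation on either feeder is at most $9.2S$ in absolute value, and the outaged line never carries more than $4\Delta'$. Thus (F) holds with $D=4\Delta'$. Lemmas 2 and 3 apply with the cell's own constants and $K=1$ once $m>(2400/\eta')^2$. Such feeders fit when $n\ge C/\eta^2$. Every descent run then ends with $f_1<1/3$, whereas the unique zero-violation point has $f_1=1$. ∎

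### 7.8. Proof of Proposition 1

Use the network of Section 7.6 with $r=0$, $\alpha=\pi/6$, $K=60$ and two feeders of $m=1000$ buses. It has $5K-1+2m=2299$ buses. Here $\Delta=1$, $\|w_k\|^2=6.5$, and $F$ is 1-Lipschitz in the $\ell_1$ norm.

The pairs of arms form $2K$ consecutive cuts. Let $\varphi_j$ be $\frac12$ plus the power crossing cut $j$ toward $a_K$. It equals 0 in the backward state and 1 in the forward state. The value of $\delta$ at cut $j$ is therefore at least $\frac12-|\varphi_j-\frac12|$.

The difference $\varphi_j-\varphi_{j+1}$ is the total violation between the two cuts. There are four buses between them if $j$ is odd, and one if $j$ is even. Each such bus separates cut $K$ from $\min(j,2K-j)$ cuts. The squares of these numbers, summed over the buses, equal $(5K^3-2K)/3<600^2$. Hence
$$\sum_j|\varphi_j-\varphi_K|\le600\|\sigma\| .$$
If $\varphi_K=\frac12$, summing (3) gives
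$$\sqrt{390}\,\|\sigma\|\ge\frac{\pi^2}{360}\big(60-600\|\sigma\|\big),$$
so $\|\sigma\|>0.0454$.

On the straight path with steps at most $h$, the first bound in (4) is at most $\sqrt{2/1000}+\sqrt{2h}<0.0448+\sqrt{2h}$. For small $h$, no descent curve reaches $\varphi_K=\frac12$. The run therefore ends with $\varphi_K<\frac12$, while zero violation requires $\varphi_K=1$. ∎

### 7.9. Proof of Theorem 5

*Statement 2 implies statement 1.* Let all limits be below $\pi/2$. Let $\theta$ be a local minimizer, let $\theta^*$ have zero violation, and suppose that $d=\theta^*-\theta$ is not constant. With $J$ the Jacobian of $p$ at $\theta$, the direction $e=0$ minimizes the convex function $\|\sigma-Je\|_1$ over the feasible directions. Hence there is $\nu\in[-1,1]^n$, with $\nu_i=\operatorname{sign}\sigma_i$ whenever $\sigma_i\ne0$, such that $\nu^TJe\le0$ for every feasible direction $e$.

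Let $U_1\subset\dots\subset U_L$ be the nonempty proper superlevel sets of $d$, and put $U_0=\emptyset$. A line with $i\in U_k$ and $j\notin U_k$ has $\theta_{ij}<\theta^*_{ij}\le\Theta_{ij}$. The indicator of $U_k$ is therefore a feasible direction, and
$$\sum_{i\in U_k,\ j\notin U_k}b_{ij}\cos\theta_{ij}\,(\nu_i-\nu_j)\le0 .\tag{8}$$

We prove by induction that $\nu=1$ at both ends of every line leaving $U_k$. Let $i\in U_k$ be an end of such a line. If $i\in U_{k-1}$, or if $i$ has a neighbor in $U_{k-1}$, the induction hypothesis gives $\nu_i=1$. Otherwise, $i$ has no neighbor with larger $d$ and at least one with smaller $d$. Then $\sigma_i=p_i(\theta^*)-p_i(\theta)>0$, so again $\nu_i=1$. All terms in (8) are now nonnegative, which forces $\nu_j=1$ at the other ends.

The outer end $j$ of a line leaving $U_L$ minimizes $d$ and has a neighbor with larger $d$. Thus $\sigma_j<0$ and $\nu_j=-1$, a contradiction.

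*Statement 1 implies statement 2.* Suppose $\rho$ is not a multiple of the absolute value, and let $c_0=\rho'(0+)\ge0$. Convexity provides $c_1>c_0$ and $c_2\ge0$ such that
$$\rho(s)\ge c_0|s|\quad\text{and}\quad\rho(s)\ge c_1|s|-c_2\qquad\text{for all }s.$$
Take the post-contingency network of Section 7.6 with $r=0$, with $K$ cells and two feeders of $m$ buses. Multiply all susceptances and injections by $\Lambda/\Delta$, and write the new violations as $\Lambda\tilde\sigma$. The functions $f_k$ keep their original definitions. The sums of $\tilde\sigma$ on the two sides of the first pair of arms of cell $k$ are $\pm(1-f_k)$.

Fix $\epsilon\in(0,\frac14)$ and $K\ge10/(\eta\epsilon)$, and consider a point with $\min_kf_k=\epsilon$. Then $\|\tilde\sigma\|_1\ge2(1-\epsilon)$. We claim that the corridor buses contribute at least $\frac14$ to this norm.

- If some $f_k\ge\frac12$, the buses between that cut and a minimizing cut contribute at least $\frac12-\epsilon$.
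- Otherwise every $f_k$ lies in $[\epsilon,\frac12]$, so $\delta(z_k)\ge\Delta\epsilon$. The entries of $w_k$ have magnitude at most $\frac32$, so (3) gives a contribution of at least $K\eta\epsilon/15\ge\frac23$.

The cost of such a point is therefore at least
$$\Lambda\Big[2c_0(1-\epsilon)+\frac{c_1-c_0}{4}\Big]-c_2(5K+1).\tag{9}$$
Choose $\epsilon$ small, then $K$, and then $\Lambda$ large, so that (9) exceeds $2c_0\Lambda$. None of these choices depends on $m$.

Keeping the corridor backward and spreading the violations gives $\min_kf_k=0$ and cost $2m\rho(\Lambda/m)$. This tends to $2c_0\Lambda$ as $m\to\infty$. For large $m$, the minimum of the cost over the compact set $\{\theta\in\Psi:\min_kf_k\le\epsilon\}$ is therefore attained where $\min_kf_k<\epsilon$. That point is a local minimizer on $\Psi$. Its violation is nonzero, because the unique zero-violation point has every $f_k=1$. Hence statement 1 fails. ∎
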